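\documentclass[12pt]{amsart}

\usepackage{amsfonts,amssymb}

\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{thm}[lem]{Theorem}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\GST}{\mathrm{GST}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[The topology of symmetric $n$-player games]{The topological type of the space of symmetric $n$-player games with influence and independence}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The outcomes of a symmetric $n$-player game can be pairwise independent even though each of them depends on every player's action. Steel and Taylor introduced the space $\GST_n$ of such games with two equally likely, interchangeable actions. By their work and that of Molitor, it is connected exactly when $n\geq5$. We determine $\GST_n$ up to homeomorphism for all $n\geq 3$: it is a half-plane times a product of two spheres, with two points of that product deleted when $n$ is odd. We then treat the general model, where the actions need be neither equally likely nor interchangeable. There, the games in which each action influences every outcome, yet screens off every pair of outcomes, form a connected space exactly when $n\geq4$. For each fixed bias, the reduced homology vanishes up to degree $n-5$, and this range is within one of the best possible.
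\end{abstract}

\keywords{Screening off, causality, inertia, intersection of quadrics, homology}

\maketitle

\section{Introduction}

Events with shared causes are usually correlated, and learning the state of just one of those causes does not usually remove the correlation. Sober and Steel \cite{SS} proved a no-go theorem to this effect, and they also found an exception. In their `tequila game', three players each choose one of two actions by tossing a fair coin. A player then drinks with probability $1/k$, where $k$ players in all chose that player's action. Every action (`cause') matters to every outcome (`effect'). Nevertheless any two effects are independent, and they remain so when one cause is revealed.

Steel and Taylor \cite{ST} replaced $1/k$ by an arbitrary probability $p_k$ and allowed $n$ players. They studied the space $\GST_n\subset[0,1]^n$ of `generalized symmetric tequila' games that retain both influence and independence. Their main result \cite[Theorem 7.3, Corollary 7.4]{ST} is that $\GST_n$ is disconnected for $n=3,4$ and connected for $n\geq8$. Molitor \cite{Mo} proved connectedness for $n=5,6,7$, and showed that $\GST_4$ has two components. The other questions in \cite[Section 8]{ST} ask for the homotopy or homeomorphism type of $\GST_n$, whether the components of $\GST_4$ are contractible, and what happens when the coin is biased and the two actions are treated differently.

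We answer the first two questions completely. Write $\HH=\RR\times[0,\infty)$. Theorem~\ref{classification} gives homeomorphisms
\begin{align*}
\GST_{2k}&\cong S^{k-1}\times S^{k-2}\times\HH &&(k\geq2),\\
\GST_{2k+1}&\cong\big((S^{k-1}\times S^{k-1})\setminus\{\text{two points}\}\big)\times\HH &&(k\geq1).
\end{align*}
In particular, the components of $\GST_4$ are not contractible, and $\GST_n$ is simply connected exactly when $n\geq7$ (Corollary~\ref{homotopy}). The same theorem classifies the games with influence and pairwise independent effects for every bias, whether or not the actions are interchangeable.

In the general model, independence conditional on each single cause is a harder condition. It imposes four quadratic equations, and the solution set is reducible and singular. Theorem~\ref{general} shows that, for every bias, the resulting space is connected when $n\geq5$ and has no reduced homology up to degree $n-5$. When the bias is also a coordinate, as proposed in \cite{ST}, the space is connected if and only if $n\geq4$.

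Several ingredients come from earlier work. Steel and Taylor observed the affine invariance of the problem, and sliced the solution set into products of spheres whose dimensions depend on the inertia of a quadratic form. Molitor identified, for $4\leq n\leq7$, these slices and the points on them where influence fails. We find the inertia and those points for all $n$ and every bias (Sections~\ref{sec:structure} and~\ref{sec:forms}). For the general model we combine a uniform bound on the inertia of a family of forms with Agrachev's approach to intersections of quadrics \cite{Ag,AL}, and with Walker's homological Borsuk--Ulam theorem \cite{Wa}.

\section{Formal Setup}\label{sec:setup}

Throughout, $n\geq3$ and $0<r<1$. The causes $C_1,\ldots,C_n$ and effects $E_1,\ldots,E_n$ take values in $\{0,1\}$. We use the model of \cite{ST}.

\begin{itemize}
\item[{\bf (A1)}] The causes are independent and identically distributed, and each equals $1$ with probability $r$.
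\item[{\bf (A2)}] Given all the causes, the effects are independent. If $s$ causes equal $1$ and $t=n-s$ equal $0$, then $E_i=1$ with probability
$$f_i=\begin{cases}q_s,& C_i=1;\\ p_t,& C_i=0.\end{cases}$$
\end{itemize}

We call $f=(p_1,\ldots,p_n,q_1,\ldots,q_n)$ a \emph{rule}. It is convenient to allow any $f\in\RR^{2n}$, and to regard each $f_i$ as a function of the causes. The rule with all entries equal to $1$ is denoted by $\one$.

\subsection{Influence and independence}
A rule has \emph{influence} if each $f_i$ depends on all $n$ causes. It has \emph{independence} if each cause screens off each pair of effects, that is, if any two effects are independent conditional on any one cause.

By (A2), the covariance of two distinct effects, conditional on any set of causes, equals that of the corresponding $f_i$. By symmetry, independence therefore amounts to
\begin{equation}\label{screen}
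\Cov(f_1,f_2\mid C_1)=0\quad\text{and}\quad\Cov(f_1,f_2\mid C_3)=0.
\end{equation}
Likewise, unconditional \emph{pairwise independence} amounts to $\Cov(f_1,f_2)=0$. We take these equations as definitions for all $f\in\RR^{2n}$. All three properties are preserved by $f\mapsto\alpha f+\beta\one$ when $\alpha\neq0$.

The spaces we study are
\begin{align*}
\cP_n(r)&=\{f\in[0,1]^{2n}: f\text{ has influence and pairwise independence}\},\\
\cP_n^{=}(r)&=\{f\in\cP_n(r): p_k=q_k\text{ for all }k\},\\
\cS_n(r)&=\{f\in[0,1]^{2n}: f\text{ has influence and independence}\},\\
\cS_n&=\{(r,f):0<r<1,\ f\in\cS_n(r)\}.
\end{align*}
When $r=1/2$ and $p=q$, the two notions of independence agree \cite[Proposition 3.2]{ST}. Thus
$$\GST_n=\cP_n^{=}(1/2)=\{f\in\cS_n(1/2):p=q\}.$$

\section{The structure of the probabilities}\label{sec:structure}

We use the biased Fourier--Walsh expansion (see \cite[Section 8.4]{OD}). Put
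$$z_i=\frac{C_i-r}{\sqrt{r(1-r)}},\qquad \gamma=\frac{1-2r}{\sqrt{r(1-r)}}.$$
Then $\EE z_i=0$, $\EE z_i^2=1$ and $\EE z_i^3=\gamma$. The map $r\mapsto\gamma$ is a homeomorphism from $(0,1)$ to $\RR$. The products $z_J=\prod_{j\in J}z_j$, for $J\subseteq\{1,\ldots,n\}$, form an orthonormal basis of the functions of the causes.

To give a rule is to give a function $f_1$ that is symmetric in $C_2,\ldots,C_n$. Hence
\begin{equation}\label{expansion}
f_i=\sum_{J\not\ni i}a_{|J|}z_J+\sum_{J\ni i}c_{|J|}z_J,
\end{equation}
where $a_0,\ldots,a_{n-1},c_1,\ldots,c_n$ are linear coordinates on the space of rules that vary continuously with $r$. Note that $a_0=\EE f_i$. Let $W$ be the hyperplane $a_0=0$, and let $\Sigma$ be its unit sphere in these coordinates.

Two points of $\Sigma$ will be important. The rule $\bu$ has $c_1=1$, so that $f_i=z_i$. The rule $\bv$ has $a_{n-1}=1$, so that $f_i=\prod_{j\neq i}z_j$.

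\subsection{Removing the affine symmetry}
The requirement that the entries of a rule be probabilities contributes only a factor $\HH$.

\begin{lem}\label{reduction}
Let $\mathcal{R}$ be a set of rules that contains no multiple of $\one$ and is preserved by all maps $f\mapsto\alpha f+\beta\one$ with $\alpha>0$. Then
$$\mathcal{R}\cap[0,1]^{2n}\cong(\mathcal{R}\cap\Sigma)\times\HH.$$
The formulas for this homeomorphism and its inverse are also continuous in $r$.
\end{lem}

\begin{proof}
The set $T=\{(x,y):0\leq x<y\leq1\}$ is a closed triangle with one closed side deleted, so $T\cong\HH$. Write $\min f$ and $\max f$ for the least and greatest of the entries $p_k,q_k$. The map
$$f\mapsto\left(\frac{f-a_0\one}{\|f-a_0\one\|},\ \min f,\ \max f\right)$$
takes values in $(\mathcal{R}\cap\Sigma)\times T$. Its inverse is
$$(g,x,y)\mapsto x\one+(y-x)\frac{g-(\min g)\one}{\max g-\min g}.$$
Both maps are continuous, jointly with $r$.
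\end{proof}

\subsection{Characterizing independence}
For a $k$-element set $J\subseteq\{3,\ldots,n\}$, the coefficient of $z_J$ in $f_1$ is
$$a_k+c_{k+1}z_1+a_{k+1}z_2+c_{k+2}z_1z_2.$$
Its coefficient in $f_2$ is obtained by exchanging $z_1$ and $z_2$. Set
$$B_{k,l}=a_ka_l+c_{k+1}a_{l+1}+a_{k+1}c_{l+1}+c_{k+2}c_{l+2}.$$
Multiplying out and taking expectations gives
\begin{align}
\EE[f_1f_2]&=\sum_{k=0}^{n-2}\binom{n-2}{k}B_{k,k},\label{m0}\\
\EE[z_1f_1f_2]&=\sum_{k=0}^{n-2}\binom{n-2}{k}\Big((a_k+c_{k+2})(a_{k+1}+c_{k+1})\label{m1}\\
&\hspace{10em}+\gamma(a_{k+1}c_{k+1}+c_{k+2}^2)\Big),\notag\\
\EE[z_3f_1f_2]&=\sum_{k=0}^{n-3}\binom{n-3}{k}\big(2B_{k,k+1}+\gamma B_{k+1,k+1}\big).\label{m3}
\end{align}
Regrouping Eqn.~(\ref{m0}), we obtain $\Cov(f_1,f_2)=\Gamma_1+\cdots+\Gamma_n$, where $\Gamma_n=c_n^2$ and
\begin{equation}\label{Gamma}
\Gamma_d=\binom{n-2}{d}a_d^2+2\binom{n-2}{d-1}a_dc_d+\binom{n-2}{d-2}c_d^2\qquad(1\leq d<n).
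\end{equation}
Here binomial coefficients outside their usual range are zero.

Define three quadratic forms on $W$ by
$$R_0=\EE[f_1f_2]-a_1^2,\qquad R_j=\EE[z_jf_1f_2]-\gamma a_1^2\quad(j=1,3).$$

\begin{prop}\label{equations}
A rule $f\in W$ has independence if and only if
$$a_1(a_1-c_1)=0\quad\text{and}\quad R_0=R_1=R_3=0.$$
\end{prop}

\begin{proof}
On $W$ we have $\EE[f_i\mid C_i]=c_1z_i$, and $\EE[f_i\mid C_j]=a_1z_j$ for $j\neq i$. A function of $C_j$ vanishes exactly when it is orthogonal to $1$ and to $z_j$. The two conditions in (\ref{screen}) therefore become
\begin{align*}
\EE[f_1f_2]&=a_1c_1,&\EE[z_1f_1f_2]&=\gamma a_1c_1,\\
\EE[f_1f_2]&=a_1^2,&\EE[z_3f_1f_2]&=\gamma a_1^2.
\end{align*}
This system is equivalent to the one stated.
\end{proof}

\subsection{Where influence fails}

\begin{prop}\label{fourpoints}
The rules in $\Sigma$ that have pairwise independence but not influence are exactly $\pm\bu$ and $\pm\bv$. The same holds with independence in place of pairwise independence.
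\end{prop}

\begin{proof}
By Eqn.~(\ref{expansion}), $f_1$ ignores some $C_j$ with $j\neq1$ exactly when all coordinates other than $a_0$ and $c_1$ vanish. In $\Sigma$ this gives $\pm\bu$.

Also, $f_1$ ignores $C_1$ exactly when every $c_d$ vanishes. In that case
$$\Cov(f_1,f_2)=\sum_{d=1}^{n-2}\binom{n-2}{d}a_d^2,$$
so pairwise independence forces $f=\pm\bv$. Independence does too: as $c_1=0$, Proposition~\ref{equations} gives $a_1=0$, and then $\Cov(f_1,f_2)=R_0=0$.

Conversely, $a_1$ and the expressions (\ref{m0})--(\ref{m3}) vanish at all four points.
\end{proof}

\section{The quadratic forms}\label{sec:forms}

Let $K=C_1+\cdots+C_n$ and $\pi_s=\PP(K=s)$, and continue to write $t=n-s$. Counting ordered pairs of players gives
\begin{align*}
A_s&:=n(n-1)\,\EE[f_1f_2\mid K=s]=s(s-1)q_s^2+2st\,q_sp_t+t(t-1)p_t^2,\\
\Phi_s&:=n(n-1)\,\EE[C_1f_1f_2\mid K=s]=sq_s\big((s-1)q_s+tp_t\big).
\end{align*}
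The undefined symbols $p_0$ and $q_0$ occur only with coefficient zero. We say that a form has \emph{signature} $(k,l)$ if it is non-degenerate, with $k$ positive and $l$ negative eigenvalues.

\subsection{The inertia of the covariance}

\begin{thm}\label{inertia}
For every $r$, the form $\Cov(f_1,f_2)$ has signature $(n,n-1)$ on $W$, and signature $(\lfloor n/2\rfloor,\lfloor(n-1)/2\rfloor)$ on $W\cap\{p=q\}$.
\end{thm}

\begin{proof}
For $1\leq d<n$ we have $\binom{n-2}{d-1}^2>\binom{n-2}{d}\binom{n-2}{d-2}$, so $\Gamma_d$ has signature $(1,1)$. Since $\Gamma_n=c_n^2$, the first claim follows.

Now let $p=q$, so that $A_s=A_{n-s}$. Then $\sum_s\pi_sA_s$ is a sum of the following forms in disjoint sets of variables.
\begin{itemize}
\item For each $1\leq s<n/2$, a positive multiple of $A_s$, in the variables $p_s,p_{n-s}$. The determinant of $A_s$ is $-st(n-1)<0$.
\item A positive multiple of $p_n^2$.
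\item If $n$ is even, a positive multiple of $p_{n/2}^2$.
\end{itemize}
Thus $\EE[f_1f_2]$ has signature $(\lfloor n/2\rfloor+1,\lfloor(n-1)/2\rfloor)$ on $\{p=q\}$. Since $\EE[f_1f_2]=a_0^2+\Cov(f_1,f_2)$, the vector $\one$ is positive for this form, and its orthogonal complement is given by $a_0=0$. Restricting to that complement removes one positive eigenvalue.
\end{proof}

The form $\psi$ of \cite{ST} is $-\Cov(f_1,f_2)$ with $p=q$ and $r=1/2$. It therefore has exactly $\lfloor(n-1)/2\rfloor$ positive and $\lfloor n/2\rfloor$ negative eigenvalues. The bound in \cite[Theorem 5.6]{ST} was two of each sign, for $n\geq6$.

\subsection{A uniform bound for the screening-off equations}
By Proposition~\ref{equations}, every rule in $W$ with independence lies in one of the spaces
$$W_0=\{f\in W:a_1=0\},\qquad W_1=\{f\in W:a_1=c_1\}.$$
Each has dimension $2n-2$, and their intersection has dimension $2n-3$.

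Consider a combination $R=\alpha R_0+\beta R_1+\beta'R_3$. Put $w=\alpha+\beta z_1+\beta'z_3$, and let $\lambda_x$ be the value of $w$ when all causes equal $x$. The function $w$ is affine in $C_1$ and $C_3$. By symmetry, replacing $C_3$ in $w$ by $(K-2C_1)/(n-2)$ does not change $\EE[wf_1f_2]$. Hence
\begin{equation}\label{blocks}
\EE[wf_1f_2]=\EE[(\ell(K)+\delta C_1)f_1f_2]=\sum_{s=0}^n\frac{\pi_s\big(\ell(s)A_s+\delta\Phi_s\big)}{n(n-1)},
\end{equation}
where $\ell$ is affine, $\delta$ is constant, $\ell(0)=\lambda_0$ and $\ell(n)+\delta=\lambda_1$. Every pair $(\ell,\delta)$ arises in this way.

On $W_0$ we have $R=\EE[wf_1f_2]$. To describe $R$ on $W_1$, take any rule $f$ with $a_1=c_1$. Then $\mu_x=\EE[f_i\mid C_j=x]$ does not depend on $i$ or $j$, and
\begin{equation}\label{centered}
R(f-a_0\one)=\EE[wf_1f_2]-(1-r)\lambda_0\mu_0^2-r\lambda_1\mu_1^2.
\end{equation}
Indeed, when $a_0=0$ this is the definition of $R$. In general the right-hand side equals
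$$\EE[(\alpha+\beta z_1)\Cov(f_1,f_2\mid C_1)]+\beta'\,\EE[z_3\Cov(f_1,f_2\mid C_3)],$$
which is unchanged when a multiple of $\one$ is added to $f$.

\begin{prop}\label{index}
Every linear combination of $R_0,R_1,R_3$ has at most $n$ positive eigenvalues on $W_0$, and at most $n$ on $W_1$.
\end{prop}

\begin{proof}
It suffices to find, in each of $W_0$ and $W_1$, a subspace of dimension at least $n-2$ on which $R\leq0$.

The summands in Eqn.~(\ref{blocks}) involve disjoint sets of variables. Those with $s=0$ and $s=n$ are $\pi_0\lambda_0p_n^2$ and $\pi_n\lambda_1q_n^2$. For $0<s<n$, consider the two vectors
$$(q_s,p_t)=(0,1)\quad\text{and}\quad(q_s,p_t)=(t,1-s),$$
with all other entries zero. The form $\Phi_s$ vanishes at both. The form $A_s$ takes the values $t(t-1)\geq0$ and $-t(s-1)(n-1)\leq0$, respectively.

Select the first vector if $\ell(s)\leq0$, and the second if $\ell(s)>0$. Select also the coordinate vector of $p_n$ if $\lambda_0\leq0$, and that of $q_n$ if $\lambda_1\leq0$. The selected vectors span a space $U$ on which $\EE[wf_1f_2]\leq0$. Its dimension is $n-1+\nu$, where $\nu$ is the number of $x\in\{0,1\}$ with $\lambda_x\leq0$. Looking at $s=1$ shows that $\one\notin U$.

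For $W_1$, impose on $U$ the condition $a_1=c_1$, and the condition $\mu_x=0$ for each $x$ with $\lambda_x\leq0$. At least $n-2$ dimensions remain, and on them (\ref{centered}) is non-positive. Since $\one\notin U$, the map $f\mapsto f-a_0\one$ embeds this subspace in $W_1$.

For $W_0$, if $\nu\geq1$ we simply impose $a_0=a_1=0$ on $U$. Suppose that $\nu=0$. Exchanging the names of the two states of the causes preserves $W_0$ and reverses the sign of $\delta$, so we may assume that $\delta\leq0$. Then $\ell(0)>0$ and $\ell(n)>0$, so the second vector is always selected. Consequently every $f\in U$ satisfies $(s-1)q_s+tp_t=0$ for $1\leq s\leq n$. This gives
$$ra_0+\sqrt{r(1-r)}\,a_1=\EE[C_1f_2]=\sum_{s=1}^n\frac{\pi_s\,s\big((s-1)q_s+tp_t\big)}{n(n-1)}=0.$$
The single condition $a_0=0$ therefore cuts $U$ down to a subspace of $W_0$, of dimension at least $n-2$.
\end{proof}

\section{The Topology of $\GST_n$}\label{sec:gst}

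\begin{thm}\label{classification}
Let $n\geq3$, and put $M_n=S^{\lfloor n/2\rfloor-1}\times S^{\lfloor(n-1)/2\rfloor-1}$.
\begin{itemize}
\item[(i)] If $n$ is even, then $\GST_n\cong M_n\times\HH$. If $n$ is odd, then
$$\GST_n\cong(M_n\setminus\{\text{two points}\})\times\HH.$$
\item[(ii)] If $r\neq1/2$, then $\cP_n^{=}(r)\cong M_n\times\HH$.
\item[(iii)] For every $r$,
$$\cP_n(r)\cong\big((S^{n-1}\times S^{n-2})\setminus\{\text{four points}\}\big)\times\HH.$$
\end{itemize}
\end{thm}

The choice of deleted points is immaterial, since they are taken from a finite set or from a connected manifold of dimension at least two.

\begin{proof}
By Lemma~\ref{reduction} we may work in $\Sigma$. A form of signature $(k,l)$ can be written as $|\xi|^2-|\eta|^2$, with $\xi\in\RR^k$ and $\eta\in\RR^l$. Its zero set in a sphere about the origin is therefore homeomorphic to $S^{k-1}\times S^{l-1}$.

By Theorem~\ref{inertia}, the pairwise independent rules form a copy of $S^{n-1}\times S^{n-2}$ in $\Sigma$, and a copy of $M_n$ in $\Sigma\cap\{p=q\}$. By Proposition~\ref{fourpoints}, requiring influence deletes precisely those of $\pm\bu,\pm\bv$ that are present. This proves (iii).

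It remains to decide when these points satisfy $p=q$. Let $\zeta_0=-\sqrt{r/(1-r)}$ and $\zeta_1=\sqrt{(1-r)/r}$ be the two values of $z_i$. The rule $\bu$ has $p_k=\zeta_0\neq\zeta_1=q_k$. The rule $\bv$ has
$$p_k=\zeta_0^{k-1}\zeta_1^{n-k},\qquad q_k=\zeta_1^{k-1}\zeta_0^{n-k}.$$
The equality $p_n=q_n$ forces $r=1/2$ and $n$ odd, and in that case $p_k=q_k$ for all $k$. This proves (i) and (ii).
\end{proof}

\begin{cor}\label{homotopy}
For $k\geq2$ there are homotopy equivalences
$$\GST_{2k}\simeq S^{k-1}\times S^{k-2},\qquad \GST_{2k+1}\simeq S^{k-1}\vee S^{k-1}\vee S^{2k-3}.$$
Each component of $\GST_4$ is homotopy equivalent to a circle. For $n\geq5$, the first non-trivial homotopy group of $\GST_n$ is in degree $\lfloor(n-3)/2\rfloor$. The fundamental group is free of rank three for $n=5$, infinite cyclic for $n=6$, and trivial for $n\geq7$.
\end{cor}

\begin{proof}
The space $S^{k-1}\times S^{k-1}$ is obtained by attaching a $(2k-2)$-cell to $S^{k-1}\vee S^{k-1}$. Take both deleted points inside this cell. Deleting the first leaves a space that deformation retracts to $S^{k-1}\vee S^{k-1}$, and deleting the second adds a wedge summand $S^{2k-3}$. Everything else is read off from Theorem~\ref{classification}(i).
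\end{proof}

\section{The Topology of the General Model}\label{sec:general}

Let $X=X(r)$ be the set of rules in $\Sigma$ with independence. By Proposition~\ref{equations}, $X=X_0\cup X_1$, where $X_i$ is the common zero set of $R_0,R_1,R_3$ in $\Sigma\cap W_i$. Put $X^*=X\setminus\{\pm\bu,\pm\bv\}$. Lemma~\ref{reduction} and Proposition~\ref{fourpoints} give
\begin{equation}\label{links}
\cS_n(r)\cong X^*(r)\times\HH,\qquad \cS_n\cong\{(r,f):f\in X^*(r)\}\times\HH.
\end{equation}
We first study $X$, and then the effect of deleting four points. Homology has coefficients in an arbitrary field unless stated otherwise. We use the fact that a compact semialgebraic set can be triangulated compatibly with finitely many semialgebraic subsets \cite[Section 9.2]{BCR}.

\subsection{Intersections of three quadrics}
The following lemma uses Agrachev's idea of comparing the complement of an intersection of quadrics with a family of positive eigenspaces \cite{Ag,AL}. We prove the version we need, which has no smoothness hypothesis.

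\begin{lem}\label{quadrics}
Let $g=(g_1,g_2,g_3)$ be a triple of quadratic forms on $\RR^N$ whose common zero set $Y\subseteq S^{N-1}$ is non-empty. Suppose that each linear combination of the $g_i$ has at most $m$ positive eigenvalues, where $m\geq2$ and $N<2m$. Then $\widetilde H_j(Y)=0$ for $j\leq N-m-3$.
\end{lem}

\begin{proof}
We may assume that $O=S^{N-1}\setminus Y$ is non-empty. Alexander duality \cite[Section 3.3]{Ha} gives $\widetilde H^j(Y)\cong\widetilde H_{N-2-j}(O)$. So we must show that $H_i(O)=0$ for $i\geq m+1$.

For $\omega\in S^2$, let $Q_\omega$ be the symmetric matrix of $\omega\cdot g$. Let $Q_\omega^+$ be obtained from it by replacing the negative eigenvalues by zero. This matrix is a continuous semialgebraic function of $\omega$. Put
$$Z=\{(\omega,x)\in S^2\times S^{N-1}:x\in\operatorname{im}Q_\omega^+\}.$$
The function $x^TQ_\omega x$ is positive on $Z$, so the second projection maps $Z$ into $O$. In the other direction, define
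$$\sigma(x)=\left(\omega,\frac{Q_\omega^+x}{|Q_\omega^+x|}\right),\quad\text{where }\omega=\frac{g(x)}{|g(x)|}.$$
This makes sense because $x^TQ_\omega x=|g(x)|>0$. For $0\leq\tau\leq1$, the vector $x_\tau=(1-\tau)x+\tau Q_\omega^+x$ satisfies
$$x_\tau^TQ_\omega x_\tau\geq(1-\tau)^2x^TQ_\omega x+\tau^2x^T(Q_\omega^+)^3x>0.$$
Hence the composite $O\to Z\to O$ is homotopic to the identity. Each homology class of $O$ is carried by a set $\{|g|\geq\epsilon\}$, whose image under $\sigma$ is compact and semialgebraic. It is thus enough to prove that $H_i(L)=0$ for $i\geq m+1$ and every compact semialgebraic $L\subseteq Z$. As $\dim Z\leq m+1$, only $i=m+1$ needs an argument.

Let $\Omega\subseteq S^2$ be the open set where $Q_\omega^+$ has rank $m$. It cannot contain both $\omega$ and $-\omega$, since $N<2m$, so $\Omega\neq S^2$. The part $Z^\circ$ of $Z$ above $\Omega$ is open in $Z$ and is an $S^{m-1}$-bundle over $\Omega$. It is therefore an $(m+1)$-manifold, while $\dim(Z\setminus Z^\circ)\leq m$.

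Each component of $Z^\circ$ is the whole bundle over a component of $\Omega$. The latter has a boundary point, where the $m$th largest eigenvalue of $Q_\omega$ is zero. Thus the positive function $x^TQ_\omega x$ has infimum zero on every component of $Z^\circ$. It follows that no such component lies in the compact set $L$.

Triangulate $L$, and suppose that $\kappa$ is a non-zero simplicial $(m+1)$-cycle. Take a simplex with non-zero coefficient. Its interior meets $Z^\circ$, by dimension, and the intersection is open in $Z^\circ$, by invariance of domain. So $\kappa$ has non-zero image in $H_{m+1}(Z,Z\setminus\{y\})$ for some $y\in Z^\circ$. As $y$ varies, these images form a locally constant section of the orientation system of $Z^\circ$. They are therefore non-zero on a whole component. That component must lie in $L$, which is a contradiction.
\end{proof}

\subsection{The four exceptional points}
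Let $D\subset\RR^2$ be the union of two distinct lines through the origin.

\begin{lem}\label{local}
Let $n\geq4$.
\begin{itemize}
\item[(i)] Each of $\pm\bu$ has a neighborhood in $X$ that is an open cone over $S^{n-3}\times S^{n-4}$, with that point as its vertex.
\item[(ii)] Each of $\pm\bv$ has a neighborhood in $X$ homeomorphic to $\RR^{2n-7}\times D$, with that point at the origin. Locally in $r$, these charts can be chosen to vary continuously with $r$.
\end{itemize}
\end{lem}

\begin{proof}
By the symmetry $f\mapsto-f$, it suffices to treat $\bu$ and $\bv$. The equations are homogeneous, so near these points we may replace $\Sigma$ by the affine charts $c_1=1$ and $a_{n-1}=1$, respectively.

(i) Near $\bu$ we have $a_1\neq c_1$, so $a_1=0$ on $X$. Let $h$ denote the coordinates with index at least $2$, and $h'$ those with index at least $3$. Eqns.~(\ref{m0})--(\ref{m3}) give
\begin{equation}\label{nearu}
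R_0=\sum_{d\geq2}\Gamma_d,\qquad R_1=c_2+R_1(h),\qquad R_3=2a_2+R_3(h),
\end{equation}
where $R_1(h)$ and $R_3(h)$ are quadratic forms in $h$. By the implicit function theorem, $R_1=R_3=0$ determines $a_2$ and $c_2$ as smooth functions of $h'$, of size $O(|h'|^2)$. The remaining equation is
$$\Gamma_3+\cdots+\Gamma_n+O(|h'|^4)=0.$$
Its quadratic part has signature $(n-2,n-3)$, and the Morse lemma gives (i).

(ii) By Eqns.~(\ref{m0})--(\ref{m3}), the linear parts of $R_0,R_1,R_3$ at $\bv$ are
$$2c_{n-1},\qquad a_{n-2}+c_n+\gamma c_{n-1},\qquad 2c_{n-2}+2\gamma c_{n-1}.$$
So $R_0,R_1,R_3$ can replace $c_{n-2},c_{n-1},c_n$ in a system of local coordinates, smoothly in $r$. The other $2n-5$ coordinates include $a_1$ and $c_1$, since $n\geq4$. The only condition on them is $a_1(a_1-c_1)=0$.
\end{proof}

\subsection{Connectedness and homology}
We will use the following consequence of Walker's theorem \cite{Wa}. If a non-empty space with a continuous involution has an equivariant map to $S^m$ with the antipodal involution, then its reduced homology over $\ZZ/2$ is non-zero in some degree at most $m$.

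\begin{thm}\label{general}
Let $n\geq3$ and $0<r<1$.
\begin{itemize}
\item[(i)] If $n\geq4$, then $\widetilde H_j(\cS_n(r))=0$ over every field for all $j\leq n-5$. However, $\widetilde H_j(\cS_n(r);\ZZ/2)\neq0$ for at least one $j\in\{n-4,n-3\}$.
\item[(ii)] The space $\cS_n(r)$ is non-empty. It is disconnected for $n=3$ and connected for $n\geq5$.
\item[(iii)] The space $\cS_n$ is connected if and only if $n\geq4$.
\end{itemize}
\end{thm}

\begin{proof}
By (\ref{links}), we may work with $X^*$.

\emph{Non-emptiness.} For $n\geq4$, Eqn.~(\ref{nearu}) with $h=\bv$ shows that $(\bu+\bv)/\sqrt2\in X^*$. For $n=3$, take $a_1=0$, $c_2=1$, $c_3=x$ and $a_2=-(1+x^2)/2$. Then $R_0=0$, and
$$R_1=c_1+x(a_2+1)-\gamma a_2,\qquad R_3=2a_2c_1+2x-\gamma.$$
Choose $c_1$ to make $R_1=0$. Then $R_3=\gamma(2a_2^2-1)-2x(a_2^2+a_2-1)$ has degree five in $x$, and so has a real root. The resulting rule has influence because $c_2\neq0$.

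\emph{Vanishing.} Let $n\geq4$. Each of $X_0$, $X_1$ and $X_0\cap X_1$ contains $\bv$. By Proposition~\ref{index}, Lemma~\ref{quadrics} applies to all three with $m=n$. Here $N=2n-2$ for the first two and $N=2n-3$ for the third. For $j\leq n-5$ we obtain
$$\widetilde H_j(X_0)=\widetilde H_j(X_1)=\widetilde H_{j-1}(X_0\cap X_1)=0.$$
The Mayer--Vietoris sequence now gives $\widetilde H_j(X)=0$ in this range.

By excision and Lemma~\ref{local}, $H_{j+1}(X,X^*)$ is a sum of four local groups. Those at $\pm\bu$ are $\widetilde H_j(S^{n-3}\times S^{n-4})$. Those at $\pm\bv$ vanish unless $j=2n-7$, because $\RR^{2n-7}\times D$ is the open cone over the join of $S^{2n-8}$ with four points. All four groups vanish for $j\leq n-5$. The exact sequence
$$H_{j+1}(X,X^*)\rightarrow\widetilde H_j(X^*)\rightarrow\widetilde H_j(X)$$
gives $\widetilde H_j(X^*)=0$ for these $j$. In particular, $X^*$ is connected for $n\geq5$.

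\emph{Non-vanishing.} Let $n\geq3$. The form $\Gamma_2+\cdots+\Gamma_n$ has signature $(n-1,n-2)$. Write it as $|\xi|^2-|\eta|^2$ with $\eta\in\RR^{n-2}$, by a linear change of variables that does not involve $r$. On $X$ we have $a_1c_1=a_1^2$, so $R_0=0$ reads
$$(n-1)a_1^2+|\xi|^2=|\eta|^2.$$
If $\eta=0$, then all coordinates other than $c_1$ vanish, and $f=\pm\bu$. Thus $f\mapsto\eta/|\eta|$ is a continuous odd map $X^*\to S^{n-3}$. Walker's theorem completes the proof of (i). For $n=3$ the map is onto $S^0$, and it is jointly continuous in $(r,f)$. Hence both $\cS_3(r)$ and $\cS_3$ are disconnected. This completes (ii).

\emph{Varying $r$.} For $n\geq5$, the path $r\mapsto(r,(\bu+\bv)/\sqrt2)$ meets every one of the connected sets $\{r\}\times X^*(r)$. So $\cS_n$ is connected. The case $n=4$ requires explicit paths, which are constructed in the Appendix.
\end{proof}

\section{Concluding comments}

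Theorem~\ref{classification} completes the topological description of $\GST_n$. It also explains the role of parity. When $p=q$, the non-constant pairwise independent rules without influence are exactly the alternating ones noticed in \cite[Section 4.1]{ST}. They occur only for a fair coin and an odd number of players.

Our description of the general screening-off model is less complete. We have not decided whether the first non-zero reduced homology group of $\cS_n(r)$ lies in degree $n-4$ or $n-3$. In particular, although $\cS_4$ is connected, we do not know whether each of its fibers $\cS_4(r)$ is connected.

\section{Appendix}

We prove that $\cS_4$ is connected. Throughout, $n=4$.

\subsection{The set $X_1(r)$ is connected}
Put $\theta=K/4$, and write $\langle H\rangle=\EE[\theta(1-\theta)H]$. Every rule has a unique expression $f_i=F+(C_i-\theta)G$, where $F$ and $G$ are functions of $K$, and $G$ is specified only for $K=1,2,3$. Direct averaging gives
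\begin{align*}
\EE[f_1f_2\mid K]&=F^2-\tfrac13\theta(1-\theta)G^2,\\
\EE[(C_1-\theta)f_1f_2\mid K]&=\tfrac13\theta(1-\theta)\,G\big(2F+(2\theta-1)G\big).
\end{align*}
The condition $a_1=c_1$ says that $\EE[(C_1-C_2)f_1]=0$, or equivalently that $\langle G\rangle=0$. When it holds, $r\mu_1=\EE[\theta F]$ and $(1-r)\mu_0=\EE[(1-\theta)F]$. Define
$$V_1(F,H)=\EE[\theta FH]-\EE[\theta F]\,\EE[\theta H]/r,$$
and define $V_0$ likewise with $1-\theta$ and $1-r$. Both forms vanish when either argument is constant. Apply Eqns.~(\ref{blocks}) and (\ref{centered}) with $\ell(K)+\delta C_1$ equal in turn to $\theta$, $1-\theta$ and $C_1-\theta$. The cone over $X_1$ is then given, with $F$ taken modulo constants, by $\langle G\rangle=0$ and
\begin{equation}\label{branch}
\begin{gathered}
V_1(F,F)=\tfrac13\langle\theta G^2\rangle,\qquad V_0(F,F)=\tfrac13\langle(1-\theta)G^2\rangle,\\
\langle G(2F+(2\theta-1)G)\rangle=0.
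\end{gathered}
\end{equation}

We separate the variables in these equations. The function $\rho\mapsto\langle1/(\theta-\rho)\rangle$ runs from $-\infty$ to $\infty$ between consecutive poles. So it has zeros $\rho_1\in(\frac14,\frac12)$ and $\rho_2\in(\frac12,\frac34)$. Put $\phi_j=1/(\theta-\rho_j)$. The identities $(\rho_1-\rho_2)\phi_1\phi_2=\phi_1-\phi_2$ and $\theta\phi_j=1+\rho_j\phi_j$ show that
$$\langle\phi_1\phi_2\rangle=0,\qquad\langle\theta\phi_j\phi_k\rangle=\rho_j\langle\phi_j\phi_k\rangle.$$
Moreover, $\phi_j$ differs by a constant from each of $(1-\theta)\phi_j/(1-\rho_j)$ and $\theta\phi_j/\rho_j$. Since $\langle\phi_j\rangle=0$, it follows that
$$V_1(\phi_j,H)=\frac{\langle\phi_jH\rangle}{1-\rho_j},\qquad V_0(\phi_j,H)=\frac{\langle\phi_jH\rangle}{\rho_j}.$$
The functions $1,\phi_1,\phi_2$ are orthogonal for $\langle\cdot\rangle$, and so form a basis of the functions on $\{1,2,3\}$. Thus we can write uniquely
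\begin{align*}
F&=\text{constant}+\xi_0\,1_{\{K=0\}}+\xi_1\,1_{\{K=4\}}+F_1\phi_1+F_2\phi_2,\\
G&=G_1\phi_1+G_2\phi_2.
\end{align*}
After rescaling $\xi_0$ and $\xi_1$, the system (\ref{branch}) becomes
$$\xi_1^2+\sum_j\rho_j\alpha_j=0,\qquad\xi_0^2+\sum_j(1-\rho_j)\alpha_j=0,\qquad\beta_1+\beta_2=0,$$
where
$$\alpha_j=\langle\phi_j^2\rangle\left(\frac{F_j^2}{\rho_j(1-\rho_j)}-\frac{G_j^2}{3}\right),\qquad
\beta_j=\langle\phi_j^2\rangle\,G_j\big(2F_j+(2\rho_j-1)G_j\big).$$

The zero lines of $\beta_j$ are spanned by $(1,0)$ and $(1-2\rho_j,2)$. The form $\alpha_j$ is positive on the first, and negative on the second because $\frac14<\rho_j<\frac34$. In suitable linear coordinates $(x,y)$, the forms $\alpha_j,\beta_j$ therefore span the same space as $x^2-y^2$ and $xy$. So, up to linear isomorphisms, $(F_j,G_j)\mapsto(\alpha_j,\beta_j)$ is the complex squaring map.

The group $\{\pm1\}^4$ acts on the non-zero solutions by changing the signs of $\xi_0$, $\xi_1$, $(F_1,G_1)$ and $(F_2,G_2)$. By the last paragraph, the orbit space is
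$$\Big\{(\alpha,\beta)\neq0:\ \sum_j\rho_j\alpha_j\leq0,\ \sum_j(1-\rho_j)\alpha_j\leq0,\ \beta_1+\beta_2=0\Big\}.$$
This is a quadrant times a line, with the origin deleted, so it is connected. Hence the group permutes the components of the solution set transitively. As the group is abelian, all components have the same stabilizer.

Each of the four generators fixes a solution. For the first two, take $\alpha=0$ and $\beta=(1,-1)$. For the other two, take $\beta=0$ and $\alpha=(0,-1)$ or $(-1,0)$. So the common stabilizer is the whole group, and $X_1(r)$ is connected.

Since $\bv\in X_1(r)$ for every $r$, the set $\mathcal{X}_1=\{(r,f):f\in X_1(r)\}$ is also connected.

\subsection{Joining $X_0$ to $\mathcal{X}_1$}
Let $f\in X_0(r)\setminus\{\pm\bu\}$. We join $(r,f)$ to $\mathcal{X}_1$ by a path of solutions that avoids $\pm\bu$. We use $\gamma$ in place of $r$, and we need not normalize $f$. On $W_0$ put
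$$(c,a,b,e,y,x)=(c_1,a_2,c_2,c_3,a_3+c_3,c_4),\qquad g=a^2+4ab+b^2.$$
By Eqns.~(\ref{m0})--(\ref{m3}), the conditions $R_0=R_1-\gamma R_0=R_3-\gamma R_0=0$ are
\begin{align}
2ey+x^2+g&=0,\label{four1}\\
bc-\gamma(a^2+2ab-e^2+ey)&=-2e(a+b)-(a+x)y,\label{four2}\\
2ac-\gamma(2ab+b^2+e^2)&=-2(by+ae+ex).\label{four3}
\end{align}
We must reach a solution with $c=0$ while keeping $h=(a,b,e,y,x)$ non-zero. For fixed $h$ satisfying (\ref{four1}), the last two equations form a linear system in $(c,\gamma)$. Using (\ref{four1}), its determinant is
$$\Delta=k-ax^2-(2a+b)e^2,\quad\text{where }k=a^3-3ab^2-b^3.$$

\smallskip
\emph{Case 1: $\Delta\neq0$.} By the symmetry $f\mapsto-f$, assume that $\Delta<0$. As long as this holds, $h$ is non-zero and determines $(c,\gamma)$ continuously. It suffices to reach $e=y=0$, for then $c=\gamma=0$.

If $e=0$, shrink $y$ to zero. If $e\neq0$, we may move $(a,b,e,x)$ freely subject to $e\neq0$ and $\Delta<0$, with $y$ determined by (\ref{four1}). There are two possibilities.

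Suppose first that $a>0$ or $2a+b>0$. Increase $|x|$ or $|e|$, respectively, until it is so large that $\Delta$ stays negative while $(a,b)$ moves along a segment to $(1,-1)$. There $\Delta=-1-x^2-e^2$ and $g=-2$. Move $x$ to $\sqrt2$, so that $y=0$, and then shrink $e$ to zero.

Suppose instead that $a\leq0$ and $2a+b\leq0$. Then $k\leq\Delta<0$. This excludes $a=0$, which would give $k=-b^3\geq0$. By positive scaling, take $a=-1$, so that $b\leq2$ and $k=-1+3b^2-b^3$. This function decreases on $(-\infty,0]$ and increases on $[0,2]$. Hence $\{b\leq2:k<0\}$ is an interval, and it contains $2-\sqrt3$. Shrink $x$ to zero and make $|e|$ sufficiently small. We can then move $b$ to $2-\sqrt3$ while keeping $\Delta<0$. Now $g=0$, so $y=0$, and we shrink $e$ to zero.

\smallskip
\emph{Case 2: $\Delta=0$ and $x^2\neq g$.} For fixed $h$, the solutions $(c,\gamma)$ form a line or a plane. We can move within it to $c=0$ unless it is a line on which $c$ is constant. In that event $(a,b)\neq(0,0)$ and both coefficients of $\gamma$ vanish:
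\begin{equation}\label{exception}
e^2=-b(2a+b),\qquad ey=e^2-a^2-2ab.
\end{equation}
These equations give $ey=-g$, so $x^2=g$ by (\ref{four1}), contrary to assumption.

\smallskip
\emph{Case 3: $\Delta=0$ and $x^2=g$.} By the argument of Case 2, we may assume that $(a,b)\neq(0,0)$ and that (\ref{exception}) holds. Then $\gamma$ may be varied freely. If $e=0$, then $b(2a+b)=a(a+2b)=0$, which forces $a=b=0$. So $e\neq0$ and $b(2a+b)<0$. In particular, $a\neq0$ and $2a+b\neq0$.

Nearby, (\ref{four1}) and (\ref{four3}) therefore determine $y$ and $c$ smoothly. Eliminating them turns (\ref{four2}) into an equation
$$\gamma\Delta+\Psi(a,b,e,x)=0,$$
with $\Psi$ smooth. Since $\partial\Delta/\partial e=-2(2a+b)e\neq0$, we can first move $\gamma$ so that the left-hand side has non-zero derivative in $e$. The implicit function theorem then lets us vary $x$ slightly, with $a,b,\gamma$ fixed. This leads to a solution with $x^2\neq g$, to which Case 1 or Case 2 applies.

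\subsection{Deleting $\pm\bv$}
We have shown that
$$\{(r,f):f\in X(r)\setminus\{\pm\bu\}\}$$
is connected. It remains to delete the two curves $f=\pm\bv$, which form a closed subset. By Lemma~\ref{local}(ii), each of their points has a neighborhood $\RR\times(\RR\times D)$ in which the curve is $\RR\times\{0\}$. The complement of the curve in this neighborhood is dense and connected. Any separation of the space with the curves deleted would therefore extend across the curves, which is impossible. By (\ref{links}), $\cS_4$ is connected. \qed

\end{document}
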